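# Elliptical Copulae and Tail Copulae under a Change of Base Currency

Claude

*Autonomous unpublished manuscript*

**Summary**

Copula structure analysis assumes an elliptical copula, or only an elliptical tail copula, and leaves the margins free. For exchange rates this assumption refers to a base currency, and a change of base is a linear map of the logreturns. We ask whether the margins remain free when the assumption holds in several systems of linear coordinates. Throughout, margins are continuous and correlation matrices are nonsingular.

Our main result concerns extremes. Suppose that three or more currencies have, in every base, a tail copula which is elliptical in all corners. Suppose also that in one base the margins have ultimately monotone densities or lie in domains of attraction. Then all these tail copulae have the same index $\alpha$, and every exchange rate return has balanced, regularly varying tails with this index. The conclusion can fail if one base is left out, and it extends to every irreducible family of linear maps.

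We also prove two exact results. Four or more currencies with an elliptical copula in every base are elliptically distributed, provided that the generating variables have positive densities. For a vector $X$ with a density and any invertible matrix $A$, we determine exactly when $X$ and $AX$ both have elliptical copulae whose generating variables have positive, continuous, regularly varying densities.

*Keywords:* base currency, copula structure analysis, Darmois–Skitovich theorem, elliptical copula, factor rotation, regular variation, tail copula, tail index.

## 1 Introduction

Klüppelberg and Kuhn (2006) extend correlation structure analysis from linear models to elliptical copulae. They estimate the copula correlation matrix from Kendall's tau or from the tail copula, and they fit a factor model to it. The attraction of the method is that the margins play no role. In particular, the index $\alpha$ of the tail copula is a pure dependence parameter, which need not be related to the tails of the data.

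Their data example contains six exchange rates against the euro. Had the dollar been the base, the returns $X_j$ of the other currencies would have been replaced by $X_j-X_{\rm usd}$. An elliptical distribution survives this change, but there is no reason for an elliptical copula to do so. Since the choice of base is a convention, one would like the model to hold in every base. This leads to our question: *which margins are possible if the copula, or merely the tail copula, is elliptical in more than one system of linear coordinates?*

Under the assumptions listed in the Summary, only the classical margins remain. We do not assume that the copulae in the different systems have the same generating variable or index, nor that their correlation matrices are related. For extremes this means that a hypothesis on tail copulae fixes the marginal tail index, a quantity which no single copula can see.

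The closest classical result is the theorem of Darmois (1953) and Skitovich (1953): if $X$ and $AX$ both have independent components, then the components mixed by $A$ are normal. It is the basis of independent component analysis; see Comon (1994). Mesters and Zwiernik (2024) and Ribot, Seigal, and Zwiernik (2025) weaken independence to zero restrictions on moments or cumulants. Xu, Parkkonen, Magliacane, and Hyvärinen (2026) allow general dependence but need data from several domains. Park and Gupta (2012) and Breitung, Mayer, and Wied (2024) identify triangular regression models from a nonlinear link to a latent normal variable. These results do not cover our setting, which has a single distribution, arbitrary correlations and no moments, and in which the hypothesis may hold only asymptotically.

Concerning extremes, Hult and Lindskog (2002) connect tail dependence with regular variation for elliptical *distributions*, where the margins are tied to the generating variable from the start. Mikosch (2006) questions the separation of margins from dependence, and our results give one precise form to this objection. Two ideas in our proofs have known sources. The finite differences in Proposition 6.4 are the classical device for the Darmois–Skitovich theorem; see Kagan, Linnik, and Rao (1973). Lemma 6.3 is related to the observation of Balkema, Embrechts, and Nolde (2010) that sample clouds from a $t$-copula with light-tailed margins reach into the corners of a box.

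Section 2 collects definitions. Section 3 contains the exact results and Section 4 the result on extremes. Section 5 illustrates the conclusions and the role of the assumptions. All longer proofs are in Section 6.

## 2 Preliminaries

All correlation and dispersion matrices are positive definite, and $d\ge2$ unless stated otherwise. We write $|x|$ for the maximum norm and $f\nu$ for the image of a measure $\nu$ under a map $f$. The class $RV_\kappa$ consists of the functions that are regularly varying at infinity with index $\kappa$.

**Definition 2.1.** *Let $Y=GCU$, where $U$ is uniform on the unit sphere of $\mathbb R^d$, the generating variable $G>0$ is independent of $U$, and $R=CC^T=(\rho_{ij})$ is a correlation matrix. The copula of $Y$ is the* elliptical copula $\mathcal{EC}_d(R,G)$.

In all theorems below the marginal distribution function $H$ of $Y$ is continuous and strictly increasing. If $X$ has this copula and continuous margins $F_j$, we may take $Y_j=H^{-1}(F_j(X_j))$. Then, almost surely,
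$$X_j=h_j(Y_j),\qquad h_j:=F_j^{\leftarrow}\circ H. \tag{2.1}$$
We call the strictly increasing functions $h_j$ the *links*. If all links are affine, $X$ is elliptically distributed.

We shall need elliptical measures which may have infinite mass near the origin.

**Definition 2.2.** *A measure $\nu(dy)=g(y^T\Sigma^{-1}y)\,dy$ on $\mathbb R^d$, $d\ge1$, is* regular with index $\alpha>0$ *if $g:(0,\infty)\to(0,\infty)$ is continuous and $g\in RV_{-(\alpha+d)/2}$. A* regular elliptical copula *is the copula of a regular probability measure.*

Thus $\mathcal{EC}_d(R,G)$ is regular if $G$ has a positive continuous density in $RV_{-\alpha-1}$. All $t$-copulae are regular.

**Lemma 2.3.** *Let $\nu$ be regular with index $\alpha$.*

*(i) Its image under a surjective linear map is regular with index $\alpha$.*

*(ii) Given $y_1\ne0$, the conditional law of $(y_2,\dots,y_d)$ is a translate of a regular probability measure.*

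*(iii) If $\Sigma$ has unit diagonal, then $\nu(y_1>z)\in RV_{-\alpha}$. For every sign vector $\varepsilon$, the ratio $\nu(\varepsilon_iy_i>z\text{ for all }i)/\nu(y_1>z)$ has a positive limit as $z\to\infty$.*

*(iv) For $d=2$, the function $m(y)=\int g(y^2+e^2)\,de$ determines $g$.*

Parts (i)–(iii) follow from the usual formulae for marginal and conditional densities, together with Potter's bounds; see Bingham, Goldie, and Teugels (1989, Theorem 1.5.6). Part (iv) follows from $\int m(\sqrt{u+z^2})\,dz=\pi\int_u^\infty g(v)\,dv$.

For $\alpha>0$ fix a continuous, strictly increasing, symmetric distribution function $H_\alpha$ with $1-H_\alpha(y)=y^{-\alpha}$ for large $y$. Let $\nu_{\alpha,R}$ be the regular measure with density proportional to $(y^TR^{-1}y)^{-(\alpha+d)/2}$, normalized by $\nu_{\alpha,R}(y_1>1)=1$. Convergence of measures means convergence on continuity sets bounded away from the origin.

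**Definition 2.4.** *A vector $X$ with continuous margins $F_j$ has an* elliptical tail copula in all corners, with index $\alpha$, *if for some $R$ the variables $Y_j=H_\alpha^{-1}(F_j(X_j))$ satisfy*
$$tP(t^{-1/\alpha}Y\in\cdot\,)\to\nu_{\alpha,R},\qquad t\to\infty. \tag{2.2}$$

On the sets $\{y_j>x_j^{-1/\alpha}\text{ for all }j\}$, relation (2.2) gives the tail copula used by Klüppelberg and Kuhn (2006). The definition requires the corresponding limit in each of the $2^d$ corners of the unit cube. It is a property of the copula alone. It holds for $\mathcal{EC}_d(R,G)$ whenever $P(G>\cdot)\in RV_{-\alpha}$; see Hult and Lindskog (2002).

## 3 Copula structure models in two coordinate systems

### 3.1 Change of base currency

Consider currencies $0,1,\dots,d$. Let $X_j$ be the logreturn of currency $j$ against currency $0$, and put $X_0=0$. The returns in base $b$ are
$$X^{(b)}:=(X_j-X_b)_{j\ne b}\in\mathbb R^d,\qquad X:=X^{(0)}.$$
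We call an elliptical copula *positive* if the three-dimensional margins of $Y$ have almost everywhere positive densities. This holds if $d\ge3$ and $G$ has a positive density. For $d\ge4$ it holds for every unbounded $G$.

**Theorem 3.1.** *Let $d\ge3$.*

*(i) Suppose that $X^{(0)}$ and $X^{(1)}$ have continuous margins and positive elliptical copulae. If the copula correlations of $X^{(0)}$ satisfy $\rho_{jk}\ne\rho_{1j}\rho_{1k}$ for some distinct $j,k\ge2$, then $X$ is elliptically distributed.*

*(ii) If every $X^{(b)}$ has continuous margins and a positive elliptical copula, then $X$ is elliptically distributed.*

### 3.2 Arbitrary linear maps

For regular copulae we can treat every invertible matrix in every dimension.

**Definition 3.2.** *An index $j$ is* isolated *for an invertible matrix $A$ if $x_j$ enters only one component of $Ax$ and this component is a multiple of $x_j$. Otherwise $j$ is* mixed*. A matrix without mixed indices is* monomial.

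**Theorem 3.3.** *Let $X$ have a density and a regular elliptical copula, and let $A$ be invertible. Then $AX$ has a regular elliptical copula if and only if the link $h_j$ is affine for every mixed index $j$. In this case, if $A$ is not monomial, the two generating variables agree in law up to a positive factor.*

All indices are mixed for a change of base. Hence, for regular copulae and returns with a density, any two bases force an elliptical distribution. This includes the case of three currencies and needs no condition on $R$.

The theorem also bears on the rotation problem of factor analysis, at least when there is no noise.

**Corollary 3.4.** *Let $Lf\overset d=\tilde L\tilde f$, where $L,\tilde L\in\mathbb R^{n\times d}$ have rank $d$, and $f,\tilde f$ have densities and regular elliptical copulae. If at most one link of $f$ is affine, then $\tilde L$ arises from $L$ by permuting and rescaling columns.*

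Indeed, $L$ and $\tilde L$ have the same range, so $L=\tilde LA$ and $\tilde f\overset d=Af$ for an invertible $A$. If $A$ were not monomial, it would have at least two mixed indices.

## 4 Dependence in extremes

We now make no assumption on the copula away from the extremes.

**Definition 4.1.** *A finite family $\mathcal A$ of invertible, non-monomial $d\times d$ matrices is* irreducible *if there is no nonempty proper subset $I\subset\{1,\dots,d\}$ such that every $A\in\mathcal A$ has $\#I$ rows vanishing outside $I$.*

A single invertible matrix without zero entries is an irreducible family. So is the family of all changes of base: for $b\notin I$, every component of $X^{(b)}$ involves $X_b$.

We need one of two conditions on the margins of $X$. Neither requires heavy tails or relates different margins.

**(M1)** Each $X_j$ has a density near $\pm\infty$, which is nonincreasing near $+\infty$ and nondecreasing near $-\infty$.

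**(M2)** Each of the variables $\pm X_j$ lies in the maximum domain of attraction of some extreme value distribution.

**Theorem 4.2.** *Let $\mathcal A$ be irreducible and let $X$ satisfy* (M1) *or* (M2)*. Suppose that $X$ satisfies* (2.2) *with parameters $\alpha$ and $R$. Suppose also that each $AX$, $A\in\mathcal A$, has an elliptical tail copula in all corners, with index $\alpha_A$. Then:*

*(i) $\alpha_A=\alpha$ for all $A\in\mathcal A$.*

*(ii) For every $a\in\mathbb R^d\setminus\{0\}$, the function $x\mapsto P(a^TX>x)$ is in $RV_{-\alpha}$, and $P(a^TX<-x)\sim P(a^TX>x)$ as $x\to\infty$.*

*(iii) With $r_j(t):=F_j^\leftarrow(1-1/t)$, the ratios $r_i(t)/r_j(t)$ are bounded for large $t$, and*
$$tP\big((X_1/r_1(t),\dots,X_d/r_d(t))\in\cdot\,\big)\to\nu_{\alpha,R}.$$

**Corollary 4.3.** *Suppose that $d+1\ge3$ currencies have an elliptical tail copula in all corners in every base, and that* (M1) *or* (M2) *holds in one base. Then all bases have the same index $\alpha$. Every return $X_i-X_j$, $i\ne j$, has balanced tails in $RV_{-\alpha}$.*

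**Remark 4.4.** We do not know whether (M1) and (M2) can be dropped from Theorem 4.2, or the density from Theorem 3.3. Light-tailed generating variables are covered by Theorem 3.1, but not by Theorem 3.3.

## 5 The results at work

**Example 5.1.** [Free margins single out a base] Let $X$ have a $t_\alpha$-copula and Student margins. If one margin does not have $\alpha$ degrees of freedom, Theorem 3.3 shows that no other base has a regular elliptical copula. By Corollary 4.3, there is even a base in which the tail copula is not elliptical in all corners.

The corollary also suggests a check on data. Klüppelberg and Kuhn (2006) estimate $\alpha$ from ranks. If the model is to hold in every base, this estimator and the Hill estimators of all exchange rate returns have the same target.

**Example 5.2.** [No base can be left out] Let $Y$ be multivariate $t_\alpha$ and put $X=(Y_1,\dots,Y_{d-1},Y_d^3)$, which satisfies (M1) and (M2). For $b<d$, take the cube root of the last component of $X^{(b)}$. The resulting vector differs from an invertible linear image of $Y$ by $O(|Y|^{1/3})$. Hence the bases $0,\dots,d-1$ all have elliptical tail copulae in all corners, with index $\alpha$. Yet $X_d$ has tail index $\alpha/3$.

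**Example 5.3.** [A singular exception] Let $(P_0,P_1,P_2)$ be uniform on the perimeter of the hexagon whose vertices are the permutations of $(1,-1,0)$, and put $X_j=P_j-P_0$. Parametrize the perimeter proportionally to arc length by $\theta\in[0,2\pi)$. For a suitable starting vertex and a strictly increasing $h$,
$$(X_1,X_2)=\big(h(\cos\theta),\,h(\cos(\theta-\pi/3))\big).$$
This vector has the elliptical copula with $\rho=1/2$ and constant $G$. By symmetry the same holds in all three bases, but $X$ lives on a hexagon and is not elliptical. So the assumptions of Section 3 cannot all be dropped.

## 6 Proofs

For a strictly increasing $h:\mathbb R\to\mathbb R$, its *inverse* is $\phi(x)=\sup\{y:h(y)\le x\}\in[-\infty,\infty]$. This function is continuous, nondecreasing and finite on a nonempty open interval. It satisfies $\phi(h(y))=y$ and $\phi(x)\to\pm\infty$ as $x\to\pm\infty$. A monotone function that is affine almost everywhere is affine.

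The links of $X$ are denoted by $h_j$, with inverses $\phi_j$. Those of the transformed vector are $k_l$, with inverses $\psi_l$. Other objects belonging to the transformed vector carry a tilde, and its latent vector is $W$. We write $A=(a_{lj})$ and $A^{-1}=(b_{il})$.

**Lemma 6.1.** *Let $\phi,\psi$ be inverses as above and let $D\subset\mathbb R$ be uncountable.*

*(i) If, for every $s\in D$, $\psi(x+s)$ is finite exactly when $\phi(x)$ is, then $\phi$ and $\psi$ are finite everywhere.*

*(ii) Suppose that $\psi(x+s)=c(s)\phi(x)+\chi(s)$ for all $x\in\mathbb R$ and $s\in D$, with $c(s)>0$ and $\chi(s)$ real. Then $c$ is constant, and $\phi$, $\psi$ and $\chi|_D$ are nonconstant affine functions.*

*Proof.* (i) The interval on which $\psi$ is finite is invariant under a nonzero shift.

(ii) By (i) the functions are finite. We have $\psi(x+s)/\phi(x)\to c(s)$ both as $x\to+\infty$ and as $x\to-\infty$. The first limit is nondecreasing in $s$ and the second is nonincreasing, so $c$ is constant.

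The numbers $\delta$ for which $\psi(\cdot+\delta)-\psi$ is constant form a closed subgroup of $\mathbb R$. It contains $D-D$ and hence equals $\mathbb R$. Thus $\psi$ is affine, and the rest follows. ∎

**Proof of Theorem 3.1:** (i) Changing one sign, we may take $(X_1,X_2-X_1,\dots,X_d-X_1)$ as the transformed vector. For $j\ge2$ write $Y_j=\rho_{1j}Y_1+\sigma_jE_j$, where $\sigma_j=(1-\rho_{1j}^2)^{1/2}$. The pair $(Y_1,E_j)$ is spherical, and its law does not depend on $j$. Let $K_y$ be the conditional distribution function of $E_j$ given $Y_1=y$. For almost all $y$ it is continuous, strictly increasing and symmetric.

Put $\Theta_s=\tilde K_{\psi_1(s)}^{-1}\circ K_{\phi_1(s)}$, which is an odd increasing homeomorphism of $\mathbb R$. We compute $P(X_j\le x\mid X_1=s)$ in both models. For all $s$ in a set $D$ of full $X_1$-measure and all $x$, this gives
$$\frac{\psi_j(x-s)-\tilde\rho_{1j}\psi_1(s)}{\tilde\sigma_j}=\Theta_s\Big(\frac{\phi_j(x)-\rho_{1j}\phi_1(s)}{\sigma_j}\Big). \tag{6.1}$$
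In particular, $\tilde E_j=\Theta_{X_1}(E_j)$ almost surely.

Assume without loss of generality that $\rho_{23}\ne\rho_{12}\rho_{13}$, and condition on $(X_1,X_2)$. Then $E_3$ has a positive density and is symmetric about $\gamma E_2$, where $\gamma=(\rho_{23}-\rho_{12}\rho_{13})/(\sigma_2\sigma_3)\ne0$. Conditioning on $(X_1,X_2-X_1)$ is the same operation, so $\tilde E_3=\Theta_{X_1}(E_3)$ is conditionally symmetric as well. Comparing quantiles yields
$$\Theta_s(\gamma e+u)+\Theta_s(\gamma e-u)=2\Theta_s(\gamma e),\qquad u\in\mathbb R,$$
for almost all $s$ and Lebesgue almost all $e$. By continuity $\Theta_s$ solves Jensen's equation, so $\Theta_s(e)=c(s)e$.

Now Lemma 6.1(ii) applies to (6.1). It shows that $c$ is constant and that $\phi_j$ is affine for every $j\ge2$. It also shows that a linear combination of $\phi_1$ and $\psi_1$ is nonconstant and affine on a set of full $X_1$-measure. Finally,
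$$W_1\overset d=\tilde E_2=cE_2\overset d=cY_1,$$
so $\psi_1=c\phi_1$. Hence $h_1$ is affine too.

(ii) Let $X'$ be an independent copy of $X$ and put $Z_j=X_j-X_j'$. Almost surely, exactly one of $Z_0,Z_1,Z_2$ lies between the other two. Therefore Kendall's taus of the three pairs formed from these currencies, one in each base, add up to $1$.

An elliptical copula with $\rho=0$ has $\tau=0$. After relabelling we may thus assume $\rho_{12}\ne0$ in base $0$. If both $\rho_{23}=\rho_{12}\rho_{13}$ and $\rho_{13}=\rho_{12}\rho_{23}$, then $\rho_{13}=\rho_{23}=0$, and so $\rho_{12}\ne\rho_{13}\rho_{23}$. Hence (i) applies with one of the currencies $1,2,3$ as the second base. ∎

Theorems 3.3 and 4.2 both rest on Proposition 6.4 below. We prepare it with two lemmas. Maps $h$ and $k$ on $\mathbb R^d$ act componentwise and have strictly increasing components.

**Lemma 6.2.** *Let $\nu,\tilde\nu$ be regular measures on $\mathbb R^2$ and let $A(x_1,x_2)=(x_1,x_1+x_2)$. If $Ah\nu=k\tilde\nu$, then $h_1$ and $h_2$ are affine.*

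*Proof.* After rescaling coordinates, $\nu$ has density $g(y_1^2+(y_2-\beta y_1)^2)$, and similarly for $\tilde\nu$. Put
$$m(y)=\int g(y^2+u^2)\,du,\qquad K_y(e)=\frac1{m(y)}\int_{-\infty}^eg(y^2+u^2)\,du,\qquad L(z)=\int_z^\infty g(u^2)\,du.$$
Let $\mu_1$ be the first margin of $h\nu$. It is $\sigma$-finite and has no atoms. We condition on $x_1=s$. For all $s$ in a set $D$ of full $\mu_1$-measure and all $x$,
$$K_{\phi_1(s)}\big(\phi_2(x)-\beta\phi_1(s)\big)=\tilde K_{\psi_1(s)}\big(\psi_2(x+s)-\tilde\beta\psi_1(s)\big). \tag{6.2}$$
By Lemma 6.1(i), $\phi_2$ and $\psi_2$ are finite.

By regular variation, both $1-K_y(z-\beta y)$ and $K_y(-z-\beta y)$ are asymptotic to $L(z)/m(y)$ as $z\to\infty$. Hence (6.2) gives
$$\frac{\tilde L(|\psi_2(x+s)|)}{L(|\phi_2(x)|)}\to c(s):=\frac{\tilde m(\psi_1(s))}{m(\phi_1(s))}\qquad\text{as }x\to+\infty\text{ and as }x\to-\infty.$$
The first limit is nonincreasing in $s$ and the second is nondecreasing. So $c$ is constant on $D$.

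Since $\mu_1=m(\phi_1)\,d\phi_1=\tilde m(\psi_1)\,d\psi_1$, we obtain $d\phi_1=c\,d\psi_1$. Therefore $\phi_1=c\psi_1+c_0$ on $D$, and $\tilde m(w)=c\,m(cw+c_0)$ almost everywhere. Both $m$ and $\tilde m$ are even. If $c_0\ne0$, then $m$ would be periodic, although it is positive and tends to zero. Hence $c_0=0$.

Rescaling $w$ by the factor $c$, we may assume that $\psi_1=\phi_1$ on $D$ and $\tilde m=m$. Then $\tilde g=g$ by Lemma 2.3(iv), and (6.2) becomes
$$\psi_2(x+s)=\phi_2(x)+(\tilde\beta-\beta)\phi_1(s).$$
Lemma 6.1(ii) completes the proof. ∎

For a measure $\mu$ with atomless margins and finite tails, and for large $t$, choose $r_i^\pm(t)$ such that $\mu(\pm x_i>r_i^\pm(t))=1/t$. Let $\underline r$ and $\bar r$ be the minimum and the maximum of these $2d$ nondecreasing functions. We say that $\mu$ *charges all corners* if
$$\liminf_{t\to\infty}\ t\,\mu\big(\varepsilon_ix_i>r_i^{\varepsilon_i}(t)\text{ for all }i\big)>0\qquad\text{for every sign vector }\varepsilon.$$
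This holds for $\mu=h\nu$ with $\nu$ regular, by Lemma 2.3(iii). It also holds for the law of $X$ under (2.2).

We write $i\to j$ if $j\ne i$ and $b_{il}a_{lj}\ne0$ for some $l$.

**Lemma 6.3.** *Suppose that $\mu$ and $A\mu$ charge all corners and that $\underline r(t)>0$ for large $t$. There are $C>1$ and $c\in(0,1)$ such that, for large $t$,*
$$\tilde r_l^\pm(Ct)\ge c\,\underline r(t)\qquad\text{for all }l, \tag{6.3}$$
$$r_i^\pm(C^2t)\ge\underline r(t)+c\max\{r_j^+(t),r_j^-(t)\}\qquad\text{if }i\to j. \tag{6.4}$$

*Proof.* Choose $C$ such that, for large $t$, all corners at level $t$ of both measures have mass larger than $1/(Ct)$. A corner with $\varepsilon_j=\pm\operatorname{sign}a_{lj}$ whenever $a_{lj}\ne0$ lies in the half-space
$$\Big\{\pm(Ax)_l>\sum_j|a_{lj}|\,r_j^{\varepsilon_j}(t)\Big\}.$$
Hence $\tilde r_l^\pm(Ct)\ge\sum_j|a_{lj}|\,r_j^{\pm\operatorname{sign}a_{lj}}(t)$, which gives (6.3). The same argument for $A^{-1}$ then yields
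$$r_i^\pm(C^2t)\ge\sum_{l,j}|b_{il}a_{lj}|\;r_j^{\pm\operatorname{sign}(b_{il}a_{lj})}(t).$$
The terms with $j=i$ contribute at least $\underline r(t)$, because $\sum_lb_{il}a_{li}=1$. If $i\to j$, the numbers $b_{il}a_{lj}$ sum to zero over $l$ and do not all vanish, so both signs occur among them. This proves (6.4). ∎

**Proposition 6.4.** *Let $\nu,\tilde\nu$ be regular measures on $\mathbb R^d$, $d\ge1$, and let $A$ be invertible. Suppose that $\mu=h\nu$ is absolutely continuous and that $A\mu=k\tilde\nu$. Then $h_j$ is affine for every index $j$ mixed by $A$.*

*Proof.* We use induction on $d$. For $d=1$ there is no mixed index.

**Case 1: some row of $A$ has a single nonzero entry.** After permuting and rescaling coordinates,
$$A=\begin{pmatrix}1&0\\ q&A_0\end{pmatrix}.$$
Condition on $x_1$. By Lemma 2.3(ii), almost every conditional law satisfies the hypotheses in dimension $d-1$, with the matrix $A_0$ and with shifted links. Hence $h_j$ is affine for every $j\ge2$ mixed by $A_0$.

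Now take a row $l$ with $q_l\ne0$, and write $(Ax)_l=q_lx_1+v$. If $v$ involves several coordinates, all of them are mixed by $A_0$, so $v$ is a nonconstant affine function of $(y_2,\dots,y_d)$. Otherwise $v$ is a multiple of a single $h_j(y_j)$. In both cases $v$ is a strictly increasing function of a nonzero linear form in $y_2,\dots,y_d$.

By Lemma 2.3(i), Lemma 6.2 applies to the pairs $(q_lx_1,v)$ and $(q_lx_1,q_lx_1+v)$. It shows that $h_1$ is affine, and in the second case that $h_j$ is affine. This covers every index that is mixed by $A$ but not by $A_0$.

**Case 2: every row of $A$ has at least two nonzero entries.** Then the same is true of $A^{-1}$.

Absolute continuity of $\mu$ implies that each $\phi_i$ and $\psi_l$ is locally absolutely continuous where it is finite. Set their derivatives to zero elsewhere. Let $Q$ and $\tilde Q$ be the quadratic forms of $\nu$ and $\tilde\nu$. Equality of the two densities of $\mu$ reads
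$$g\big(Q(\phi(x))\big)\prod_i\phi_i'(x_i)=|\det A|\;\tilde g\big(\tilde Q(\psi(Ax))\big)\prod_l\psi_l'\big((Ax)_l\big)\quad\text{a.e.} \tag{6.5}$$

*Step 1: the density is positive.* Let $S_i$ and $\tilde S_l$ be the sets of Lebesgue density points of $\{\phi_i'>0\}$ and $\{\psi_l'>0\}$. The density points of a product set form the product of the sets of density points, and invertible linear maps preserve density points. So (6.5) gives the exact identity $A\prod_iS_i=\prod_l\tilde S_l$.

In particular $\tilde S_l=\sum_ia_{li}S_i$. The sum of two sets consisting of density points is open, by Steinhaus' argument. Thus every $\tilde S_l$ is open, and likewise every $S_i$.

Consequently $A$ maps each connected component of $\prod_iS_i$, which is an open box, onto an open box. If some $S_i\ne\mathbb R$, the first box has a facet with normal $e_i$. Then $e_i$ is proportional to a row of $A$, which is excluded. Hence all $\phi_i'$, and by symmetry all $\psi_l'$, are positive almost everywhere. In particular all links are homeomorphisms of $\mathbb R$.

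*Step 2: polynomial growth.* For every $i$ there is a $j$ with $i\to j$. So (6.4) gives $\underline r(C^2t)\ge(1+c)\underline r(t)$, and therefore $\underline r(t)\ge t^\delta$ for some $\delta>0$ and all large $t$. The margins of $\nu$ have regularly varying tails, so $|h_i(y)|$ grows at least like a positive power of $|y|$. Thus every $\phi_i$, and by symmetry every $\psi_l$, has at most polynomial growth.

*Step 3: the generators become flat along a ray.* Put
$$F(x)=\log\tilde g\big(\tilde Q(\psi(Ax))\big)-\log g\big(Q(\phi(x))\big)+\log|\det A|.$$
Fix $j$ and any $i\ne j$, and consider
$$\Pi(T)=|\phi_i(T)|\prod_{l:\,a_{li}\ne0}|\psi_l(a_{li}T)|.$$
Each factor eventually increases to infinity, and $\Pi$ has at most polynomial growth. Hence for every $n$ there is a $T_n\ge2n$ with
$$\Pi(T_n+n)\le(1+1/n)\,\Pi(T_n-n),$$
since otherwise $\Pi$ would grow exponentially. For large $n$ the same inequality holds for each factor.

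For fixed $z\in\mathbb R^d$, the remaining components of $\phi(T_ne_i+z)$ and $\psi(A(T_ne_i+z))$ do not depend on $n$. Therefore
$$\phi(T_ne_i+z)-\phi(T_ne_i)=o(|\phi(T_ne_i)|),\qquad|\phi(T_ne_i)|\to\infty,$$
and the same holds for $\psi\circ A$. The uniform convergence theorem for regularly varying functions now gives
$$F(T_ne_i+z)-F(T_ne_i)\to0\qquad\text{for every }z. \tag{6.6}$$

*Step 4: finite differences.* With $u_p=\log\phi_p'$ and $v_l=\log\psi_l'$, equation (6.5) becomes
$$\sum_pu_p(x_p)-\sum_lv_l\big((Ax)_l\big)=F(x)\quad\text{a.e.}$$
None of the $N=2d-1$ linear forms $x_p$, $p\ne j$, and $(Ax)_l$ is proportional to $x_j$. So we can choose vectors $z_1,\dots,z_N$ with $j$-th coordinate $1$, one in the kernel of each form. Write $\Delta_zf=f(\cdot+z)-f$. For all real $t_1,\dots,t_N$,
$$\Delta_{t_1}\cdots\Delta_{t_N}u_j(x_j)=\Delta_{t_1z_1}\cdots\Delta_{t_Nz_N}F(x)\quad\text{for almost all }x.$$
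Replacing $x$ by $x+T_ne_i$ leaves the left side unchanged. By (6.6) the right side then tends to zero. Hence $\Delta_{t_1}\cdots\Delta_{t_N}u_j=0$ almost everywhere.

It follows that $u_j$ is almost everywhere a polynomial. Indeed, $\Delta_{t_2}\cdots\Delta_{t_N}u_j$ is almost everywhere constant. This constant is measurable and additive in each of $t_2,\dots,t_N$, so it is a multiple of their product. Subtracting a monomial from $u_j$ reduces $N$ by one, and we repeat the argument.

If this polynomial tended to $+\infty$ as $x\to\infty$, then $\phi_j$ would grow at least exponentially, contrary to Step 2. If it tended to $-\infty$, then $\phi_j$ would be bounded above. Hence it is constant, and $h_j$ is affine. ∎

**Proof of Theorem 3.3:** Necessity is Proposition 6.4. Conversely, suppose that the links of all mixed indices are affine. Then $AX$ is a componentwise strictly increasing function of an invertible linear image of $Y$, and Lemma 2.3(i) applies.

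For the last assertion, let row $l$ of $A$ have at least two nonzero entries. Then $(AX)_l$ is an affine function of $Y$. The index $l$ is mixed by $A^{-1}$, so $(AX)_l$ is also an affine function of $W_l$. By symmetry of the laws, $W_l\overset d=cY_1$ for some $c>0$. A spherical law is determined by one margin, which gives the claim. ∎

**Proof of Theorem 4.2:** Assumptions and conclusions are invariant under translation. We may therefore assume that every $X_j$ has median zero, so that $\underline r(t)>0$ for $t>2$. Define the links by (2.1) with $H=H_\alpha$. For large $t$ we can take $r_i^\pm(t)=\pm h_i(\pm t^{1/\alpha})$. We choose the constants of Lemma 6.3 to work for all $A\in\mathcal A$.

*Step 1: all tails are comparable and at least polynomially heavy.* Consider the directed graph with an edge from $i$ to $j$ whenever $i\to j$ for some $A\in\mathcal A$. We claim that it is strongly connected.

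Otherwise no edge leaves some nonempty proper subset $I$. Fix $A\in\mathcal A$. Since the rows of $A^{-1}$ are linearly independent, at least $\#I$ indices $l$ satisfy $b_{il}\ne0$ for some $i\in I$. The corresponding rows of $A$ vanish outside $I$. This contradicts irreducibility.

By (6.4), $\underline r(C^2t)\ge(1+c)\underline r(t)$. Any two indices, equal or not, are joined by a path of length between $1$ and $d$. Iterating (6.4) along these paths gives $\underline r(C^{2d}t)\ge c^d\bar r(t)$. Hence there is a $C_1>1$ such that
$$\underline r(C_1t)\ge2\bar r(t)\qquad\text{for large }t. \tag{6.7}$$
In particular $\underline r(t)\ge t^\delta$ for some $\delta>0$ and large $t$.

In the Gumbel and Weibull domains the quantile function is slowly varying or bounded; see de Haan and Ferreira (2006, Chapter 1). Under (M2) it follows that every $r_i^\pm$ is regularly varying with positive index.

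*Step 2: the tails are at most polynomially heavy.* We claim that
$$\limsup_{t\to\infty}\ \bar r(2t)/\bar r(t)<\infty. \tag{6.8}$$
Under (M2) this is clear from Step 1. Assume (M1), and suppose that $\bar r(2t_n)/T_n\to\infty$, where $t_n\to\infty$ and $T_n=\bar r(t_n)$.

Fix $A\in\mathcal A$. Some column $l$ of $A^{-1}$ has two nonzero entries $b_{il}$ and $b_{jl}$. After changing the signs of $X_i$ and $X_j$ if necessary, both are positive. Consider the event
$$\mathcal E_n=\Big\{(AX)_l>\tilde r_l^+(2CC_1t_n),\ \ -\tilde r_p^-\big(\tfrac{t_n}{3d}\big)<(AX)_p<\tilde r_p^+\big(\tfrac{t_n}{3d}\big)\text{ for all }p\ne l\Big\}.$$
By (2.2) for $AX$, the sequence $t_nP(\mathcal E_n)$ has a positive limit.

By (6.3) and (6.7), $\tilde r_l^+(2CC_1t_n)\ge2c\,\bar r(2t_n)$. Since $P(|X|>T_n)\le2d/t_n$, the numbers $\tilde r_p^\pm(t_n/(3d))$ are at most a constant times $T_n$. With $\gamma=b_{jl}/b_{il}$ we obtain, uniformly on $\mathcal E_n$,
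$$X_i/T_n\to\infty,\qquad X_j=\gamma X_i+O(T_n).$$

By (M1), the density of $X_j$ at $x>T_n$ is at most $1/(t_n(x-T_n))$. Put $\bar F_j=1-F_j$. It follows that $t_n|\bar F_j(X_j)-\bar F_j(\gamma X_i)|\to0$ uniformly on $\mathcal E_n$. Thus, on $\mathcal E_n$, the point
$$V_n=\big(t_n\bar F_i(X_i),\,t_n\bar F_j(X_j)\big)$$
lies in $[0,1]^2$, within distance $o(1)$ of the monotone curve $x\mapsto(t_n\bar F_i(x),t_n\bar F_j(\gamma x))$.

For fixed $M$ and large $n$, this neighbourhood of the curve is covered by $O(M)$ squares of the $M\times M$ grid. Their total area is $O(1/M)$. By (2.2), $t_nP(V_n\in\cdot\,)$ converges on $[0,1]^2$ to a finite, absolutely continuous measure. Letting first $n\to\infty$ and then $M\to\infty$ gives $t_nP(\mathcal E_n)\to0$. This contradiction proves (6.8).

*Step 3: scaling limits.* Let $t_n\to\infty$ be arbitrary and put $T_n=\bar r(t_n)$. By Helly's theorem, along a subsequence,
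$$h_i(t_n^{1/\alpha}y)/T_n\to\bar h_i(y)\qquad\text{for all }i\text{ and }y.$$
By (6.7) and (6.8), $\bar h_i(y)$ is finite and has the sign of $y$. It tends to $0$ as $y\to0$ and to $\pm\infty$ as $y\to\pm\infty$.

Under (M2), $\bar h_i$ is a multiple of a positive power of $|y|$ on each half-line. Under (M1), the function $u\mapsto r_i^\pm(1/u)$ is convex for small $u$, being the inverse of a convex decreasing tail function. Then $u\mapsto|\bar h_i(\pm u^{-1/\alpha})|$ is a convex decreasing bijection of $(0,\infty)$.

In both cases $\bar h_i$ is a homeomorphism whose inverse is locally absolutely continuous, with almost everywhere positive derivative. So $\mu:=\bar h\,\nu_{\alpha,R}$ has an almost everywhere positive density. The convergence of the links is locally uniform, and (2.2) yields
$$t_nP(X/T_n\in\cdot\,)\to\mu. \tag{6.9}$$

Fix $A\in\mathcal A$. By (6.9), $t_nP(AX/T_n\in\cdot\,)\to A\mu$. Each tail function $z\mapsto\mu(\pm(Ax)_l>z)$ is a continuous, strictly decreasing bijection of $(0,\infty)$. It is unbounded near zero because the half-space $\{\pm(Ax)_l>0\}$ contains an open orthant, which has infinite mass.

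Therefore the rescaled links $k_l(t_n^{1/\alpha_A}w)/T_n$ converge to increasing homeomorphisms $\bar k_l$ with $\bar k_l(0)=0$. Applying (2.2) to $AX$, with its correlation matrix $R_A$, gives
$$A\,\bar h\,\nu_{\alpha,R}=\bar k\,\nu_{\alpha_A,R_A}. \tag{6.10}$$

*Step 4: conclusion.* By irreducibility, applied to $I=\{j\}$, every index $j$ is mixed by some $A\in\mathcal A$. Proposition 6.4 and (6.10) show that $\bar h_j(y)=c_jy$ with $c_j>0$ for all $j$. Hence $\mu$ is symmetric and homogeneous of degree $-\alpha$.

Proposition 6.4, applied to $A^{-1}$, shows that some $\bar k_l$ is linear. Comparing the $l$-th margins in (6.10) gives $\alpha_A=\alpha$. This proves (i).

The sequence $t_n$ was arbitrary. Hence $h_j(t^{1/\alpha}y)/h_j(t^{1/\alpha})\to y$ as $t\to\infty$, and the ratios $r_i(t)/r_j(t)$ are bounded. Together with (2.2) this proves (iii).

Finally, let $x_n\to\infty$. By (6.7) and (6.8) we can choose $t_n$ such that $x_n/\bar r(t_n)$ stays bounded away from $0$ and $\infty$. Along a subsequence, (6.9) gives
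$$t_nP(\pm a^TX>vx_n)\to\kappa\,v^{-\alpha}\qquad\text{for all }v>0,$$
with the same $\kappa>0$ for both signs. Taking ratios proves (ii). ∎
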